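# Series Length and the Minimax Cost of ABC Smoothing in Mixing State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulations are needed to compute the posterior mean of a time average of $n$ hidden states. The hidden chain has known initial and transition densities, bounded above and below. The observation density is bounded below, is $s$-Hölder on $[0,1]^d$, and can only be sampled. For data generated by the model and an expected budget of $N\ge n$ simulator calls, the minimax mean square error over all algorithms is of order $N^{-1}+n^{-1}N^{-2s/(2s+d)}$. For errors $\varepsilon$ below a small multiple of $n^{-1/2}$, the Monte Carlo cost $\varepsilon^{-2}$ sought by multilevel approximate Bayesian computation (ABC) is therefore attainable if and only if $n\gtrsim\varepsilon^{-2d/(2s+d)}$. If the data may come from another observation density in the class, the minimax error gains the term $(nN)^{-4s/(4s+d)}$. The bounds match up to constants for all $s$ and $d$. Only simulator calls are counted.

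## 1 Introduction

ABC replaces the evaluation of a likelihood by simulation, at the price of a tolerance $\epsilon>0$. A small tolerance reduces the bias but wastes most simulations. A root mean square error of $\varepsilon$ then costs more than the $\varepsilon^{-2}$ of ordinary Monte Carlo; see [3, 4] for rejection ABC. Jasra, Jo, Nott, Shoemaker and Tempone [1] proposed to recover this loss by multilevel Monte Carlo [5] over a sequence of tolerances, using the sampler of [6]. A rejection-based version is given in [7]. The worked example of [1] is the smoothing of an additive functional in a state-space model. The rates stated there would give a cost of $\mathcal O(\varepsilon^{-2})$ for a series of any fixed length $n$.

This article finds the best possible simulation cost for that problem, jointly in $n$ and $\varepsilon$. We assume a known, strongly mixing hidden chain and a positive Hölder observation density on a cube. The error is averaged over the data and maximized over the observation density. In the setting of [1], with scalar observations and a Lipschitz density, the optimal cost for $\varepsilon\le cn^{-1/2}$ is of order

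$$\varepsilon^{-2}+n^{-3/2}\varepsilon^{-3}.$$

No choice of levels, couplings or proposals achieves $\varepsilon^{-2}$ for fixed $n$. Long series are easier, and the Monte Carlo rate becomes attainable at $n\asymp\varepsilon^{-2/3}$. We obtain the threshold in every dimension and for every smoothness, both for data from the model and for data from another observation density in the class. Nothing is assumed about regularity in the hidden state.

The closest earlier work is that of Martin et al. [2]. For Lipschitz observation densities they bound the ABC bias of a time average by $\mathcal O(\epsilon)$, with no gain as $n$ grows, and they also bound the particle error. Related perturbation bounds appear in [8, 9]. These are upper bounds, and we know of no earlier matching bounds for the problem.

Several of our tools are borrowed. Exploiting data that come from the model is the idea behind noisy ABC [10, 11]. Our two-level estimator has the form of a survey-sampling difference estimator, as used in prediction-powered inference [12]. For $n=1$ our rate is the classical one for pointwise estimation [13]. Higher-order corrections, their truncation at low smoothness, and mixture lower bounds come from the estimation of integral functionals of independent samples [14–17]. The dependence on the product $nN$ under misspecification has a counterpart in likelihood-free testing [18]. Here the target depends on all $n$ observations through a hidden chain on a general space, so these results do not apply directly. Much of the work lies in reducing the smoother to local polynomials in the unknown density.

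Section 2 formulates the problem and states the bounds. Section 3 describes the estimators and returns to the example of [1]. Section 4 discusses limitations. The proofs are in the appendix.

## 2 The Smoothing Problem

### 2.1 Model and Algorithms

Let $(\mathsf W,\nu)$ be a standard Borel probability space and let $\mathsf V=[0,1]^d$. The Markov chain $W=W_{1:n}$ has initial density $\mu$ and transition density $h(w'|w)$ with respect to $\nu$. Given $W$, the observations $Y=Y_{1:n}$ are independent, with Lebesgue densities $g(\cdot|W_p)$ on $\mathsf V$. Write $P_g$ for the law of $(W,Y)$. The target is

$$S_g(y)=\mathbb E_g[\varphi(W)\mid Y=y],\qquad \varphi(w_{1:n})=\frac1n\sum_{p=1}^n\vartheta(w_p).$$

This is the quantity in [1, Section 3.3], divided by the number of time points.

Fix $s>0$ and $\Lambda>1$, and put $s_0=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$.

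**(A1)** $\Lambda^{-1}\le\mu,h\le\Lambda$, $|\vartheta|\le1$ and $\mathrm{Var}_\nu(\vartheta)>0$.

**(A2)** $g\in\mathcal G$, the class of jointly measurable conditional densities with $g\ge\Lambda^{-1}$ and $\sup_w\|g(\cdot|w)\|_{C^s}\le\Lambda$.

For $s=1$ these are conditions of the kind imposed in [2], on which the example in [1] relies. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $s,d,\Lambda$ and $\mathrm{Var}_\nu(\vartheta)$.

An *algorithm* sees $Y$ and knows everything except $g$. It may randomize, and may call the simulator at adaptively chosen states $w$. Each call returns a fresh draw from $g(\cdot|w)$. The expected number of calls must be at most $N$, and all other computation is free. This covers the sampler analysed in [1, Section 3.3], which evaluates $h$ and simulates from $g$. Define

$$R(n,N)=\inf_{\widehat S}\sup_{g\in\mathcal G}\mathbb E_{Y\sim P_g}\big[(\widehat S-S_g(Y))^2\big],\qquad R^*(n,N)=\inf_{\widehat S}\sup_{g,g'\in\mathcal G}\mathbb E_{Y\sim P_{g'}}\big[(\widehat S-S_g(Y))^2\big].$$

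In $R^*$ the simulator and the target use $g$, whereas the data come from $g'$.

### 2.2 Minimax Cost

**Theorem 2.1.** *Assume (A1)–(A2). For all $1\le n\le N$,*

$$R(n,N)\asymp\frac1N+\frac1nN^{-\frac{2s}{2s+d}}.$$

**Theorem 2.2.** *Assume (A1)–(A2). For all $1\le n\le N$,*

$$R^*(n,N)\asymp\frac1N+\frac1nN^{-\frac{2s}{2s+d}}+(nN)^{-\frac{4s}{4s+d}}.$$

The lower bounds hold for every hidden chain and every $\vartheta$ satisfying (A1). They remain valid, in the worst case over simulators, if one call returns the outputs at all states under common random numbers.

The prior mean of $\varphi$ has mean square error $\mathcal O(1/n)$ for data from the model. The range of interest is therefore $n\varepsilon^2\le c$. In this range a budget $N<n$ is insufficient, since $R(n,n)\ge c'/n$. Theorem 2.1 then shows that the least budget giving mean square error $\varepsilon^2$ is of order

$$\varepsilon^{-2}+(n\varepsilon^2)^{-1-d/(2s)}.\tag{1}$$

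This is $\mathcal O(\varepsilon^{-2})$ if and only if $n\gtrsim\varepsilon^{-2d/(2s+d)}$.

Theorem 2.2 adds $n^{-1}\varepsilon^{-2-d/(2s)}$ to (1), and adds the condition $n\gtrsim\varepsilon^{-d/(2s)}$. For $s\ge d/2$ this changes nothing. For $d/4<s<d/2$ it raises the threshold. For $s<d/4$ it rules out the Monte Carlo rate throughout the range $n\varepsilon^2\le c$, as $\varepsilon\to0$.

## 3 Estimators Attaining the Bounds

### 3.1 Approach

The obstacle identified in [1] is the construction of couplings between levels. At *simulated* data, a coupling with the level $\epsilon=0$ is free, because the hidden path that generated the data is an exact draw from its posterior.

Let $A$ be any approximation of $S_g$. Simulate $B$ independent series $(W^b,Y^b)\sim P_g$, at a cost of $nB$ calls, and put

$$\widehat S=A(Y)+\frac1B\sum_{b=1}^B\{\varphi(W^b)-A(Y^b)\}.\tag{2}$$

Suppose that $Y\sim P_g$. Since $\mathbb E\varphi(W)=\mathbb ES_g(Y)$, the error is the sum of two independent centred terms, and

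$$\mathbb E\big[(\widehat S-S_g(Y))^2\big]=\mathrm{Var}\big(A(Y)-S_g(Y)\big)+B^{-1}\mathrm{Var}\big(\varphi(W)-A(Y)\big).\tag{3}$$

Only the fluctuation of the approximation error remains, and this averages out over time.

**Proposition 3.1.** *Assume (A1)–(A2) and $Y\sim P_g$. Let $\hat g:\mathsf V\times\mathsf W\to[\Lambda^{-1},\Lambda]$ be measurable, and let $A=S_{\hat g}$ be the smoother with $\hat g$ in place of $g$ in Bayes' formula. Then (3) is at most*

$$\frac Cn\Big\{\iint(\hat g-g)^2\,dy\,d\nu+\frac1B\Big\}.$$

For example, let $s=1$ and let $A$ be the ABC smoother for a non-negative kernel supported within distance $\epsilon$. The tolerance then contributes $\mathcal O(\epsilon/\sqrt n)$ to the root mean square error of (2). The bound of [2] for the uncorrected smoother is $\mathcal O(\epsilon)$.

### 3.2 Some Analysis

All tolerances below are dyadic. Partition $\mathsf V$ into cubes of side $\epsilon$, called *$\epsilon$-cells*. Let $\Pi_\epsilon$ be the orthogonal projection onto functions that are polynomials of degree at most $s_0$ on each cell. Its kernel $K_\epsilon(y,v)$ is bounded by $C\epsilon^{-d}$ and vanishes unless $y$ and $v$ share a cell. Taylor's theorem gives, also for Banach-valued $f$,

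$$\|\Pi_\epsilon f\|_\infty\le C\|f\|_\infty,\qquad \|f-\Pi_\epsilon f\|_\infty\le C\epsilon^s\|f\|_{C^s},\qquad\|\Pi_\epsilon f\|_{C^s(\text{cell})}\le C\|f\|_{C^s}.\tag{4}$$

Let $J=J(s,d)$ be the integer in Proposition 3.2 below, and let $N_0=N/(2J+2)$. Draw independent *pools* numbered $0,\dots,J$. Each is a Poisson process on $\mathsf W\times\mathsf V$ with intensity $N_0\nu(dw)g(v|w)dv$, so their total expected cost is $N/2$. Pool $i$ gives the signed ABC estimate

$$\tilde g^i_\epsilon(y|dw)=\frac1{N_0}\sum_{(w',v')\in\text{pool }i}K_\epsilon(y,v')\,\delta_{w'}(dw).$$

Its mean is $\Pi_\epsilon g(y|w)\nu(dw)$, and the variance formula for Poisson sums gives

$$\mathrm{Var}\Big(\int f(w)\,\tilde g_\epsilon^i(y|dw)\Big)\le\frac C{N\epsilon^d}\int f^2d\nu.\tag{5}$$

If $\mathsf W$ is finite, this already suffices for Theorem 2.1. Take $\epsilon\asymp N^{-1/(2s+d)}$, clip the $\nu$-density of $\tilde g^0_\epsilon$ to $[\Lambda^{-1},\Lambda]$, and apply Proposition 3.1 with $B=\lfloor N/(2n)\rfloor$. (If $N<2n$, use the prior mean.) With the forward–backward recursion, the expected *total* work is then $\mathcal O(N)$. The constants in this paragraph also depend on $|\mathsf W|$.

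On a general space, $g$ cannot be estimated in $L^2$, because it may be arbitrarily rough in $w$. We instead reduce the smoother to a polynomial in $g$ of bounded degree. Put $I_{p,k}=\{1\le r\le n:|r-p|\le k\}$. The *mixed norm* of a function of several variables in $\mathsf V$ is its norm in $C^s(\mathsf V;C^s(\mathsf V;\cdots))$.

**Proposition 3.2.** *Assume (A1)–(A2). There is an integer $J=J(s,d)$, and there are functions $\Psi_{p,k,\mathbf r}$ constructed from pool $0$ alone, such that*

$$S_g(y)=\frac1n\sum_{p=1}^n\sum_{k=0}^{n-1}\sum_{j=0}^J\sum_{\mathbf r\in I_{p,k}^j}\int\Psi_{p,k,\mathbf r}(y;\mathbf w)\prod_{i=1}^jg(y_{r_i}|w_i)\,\nu(dw_i)+\mathcal E(y),\tag{6}$$

*with the following properties.*

1. *$\mathbb E[\mathcal E(Y)^2]\le C/N$ whenever $Y\sim P_{g'}$ with $g'\in\mathcal G$.*
2. *$\Psi_{p,k,\mathbf r}$ depends on $y$ only through $y_{I_{p,k}}$. Its mixed norm in the distinct variables among $y_{r_1},\dots,y_{r_j}$ is at most $Ce^{-ck}$, uniformly in all other arguments.*

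Let $A_\epsilon(y)$ be the right side of (6) with $\mathcal E$ omitted and with $\tilde g^i_\epsilon(y_{r_i}|dw_i)$ in place of the $i$th factor $g(y_{r_i}|w_i)\nu(dw_i)$. Theorem 2.1 is attained by inserting $A_\epsilon$ in (2). Theorem 2.2 is attained by $A_\epsilon(Y)$ itself when $n\le N^{4s/d}$. In the remaining case the best tolerance is so small that most cells contain no simulation. There we use a multi-index combination of tolerances, defined in Appendix C.

### 3.3 Example

The example in [1] has $d=s=1$. Its stated bias, variance and cost exponents are $(\alpha,\beta,\zeta)=(1,4,1)$, for which the multilevel formula gives cost $\mathcal O(\varepsilon^{-2})$. By (1), a bound of this order cannot hold uniformly over $\mathcal G$ at fixed $n$.

The discrepancy arises in [1, Proposition 3.1], which asserts that

$$\Big\|\frac{Z_{l-1}}{Z_l}G_{l-1}-1\Big\|_\infty\le C\epsilon_{l-1}^2.$$

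Here $G_{l-1}(u)$ is the ratio of the kernels $\prod_i\{1+(y_i-u_i)^2/\epsilon^2\}^{-1}$ at $\epsilon=\epsilon_l$ and $\epsilon=\epsilon_{l-1}$, and $Z_l$ is the prior predictive mean of the kernel at $\epsilon_l$.

Take $\epsilon_l=2^{-l}$ and an interior point $y$ at which the prior predictive density $p$ is continuous and positive. Then $Z_l\sim(\pi\epsilon_l)^np(y)$, so $Z_{l-1}/Z_l\to2^n$, while $G_{l-1}(y)=1$. The limit inferior of the norm is thus at least $2^n-1$. The proof in [1] uses a positive lower bound on $(y-u)^2$, which fails for such $y$. Theorems 2.1 and 2.2 show that a different estimator restores the cost $\varepsilon^{-2}$ when $\varepsilon^{-2/3}\lesssim n\lesssim\varepsilon^{-2}$.

## 4 Summary

Under (A1)–(A2) and for $N\ge n$, we have found the minimax error of ABC smoothing of time averages up to constants. Whether the Monte Carlo rate is attainable is decided by the length of the series.

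The risk is averaged over the data, and we make no claim for each individual data set. The estimators use $h$, $s$ and $\Lambda$. We have bounded their arithmetic cost only for finite $\mathsf W$ and data from the model. Transitions that can only be simulated, and densities that are not bounded below, are not covered.

## Appendix A: Proof of Proposition 3.1

Throughout the appendix $\rho=1-\Lambda^{-2}$. The symbol $a_k$ denotes a quantity bounded by $Ce^{-ck}$, which may change from line to line.

**Lemma A.1.** *Let $(W,Y)\sim P_{g'}$ with $g'\in\mathcal G$, and let $X_p$ be a function of $(W_r,Y_r)_{r\in I_{p,k}}$. Then $\mathrm{Var}(\sum_pX_p)\le C(k+1)\sum_p\mathbb EX_p^2$.*

*Proof.* The chain $(W_r,Y_r)$ has Dobrushin coefficient at most $\rho$, so its uniform mixing coefficient at lag $t$ is at most $\rho^t$. Ibragimov's covariance inequality [19] gives

$$|\mathrm{Cov}(X_p,X_{p'})|\le2\rho^{(|p-p'|-2k)_+/2}\|X_p\|_2\|X_{p'}\|_2.$$

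Summing over $p,p'$ proves the claim. ∎

Let $I\ni p$ be an interval with first point $a$, and let $\pi_a$ be the density of $W_a$. For finite signed measures $\gamma=(\gamma_r)$ on $\mathsf W$, set

$$Z_I(\gamma)=\int\pi_a(w_a)\prod_{r\in I\setminus\{a\}}h(w_r|w_{r-1})\prod_{r\in I}\gamma_r(dw_r).$$

Define $U_{p,I}$ in the same way, with the extra factor $\vartheta(w_p)$. A function $G_r$ is identified with the measure $G_r\,d\nu$. Put

$$M_{p,k}=\frac{U_{p,I_{p,k}}}{Z_{I_{p,k}}},\qquad M_{p,-1}=0,\qquad F_{p,k}=M_{p,k}-M_{p,k-1},\qquad\Sigma=\frac1n\sum_{p=1}^n\sum_{k=0}^{n-1}F_{p,k}.$$

Then $S_g(y)=\Sigma(G)$, where $G_r=g(y_r|\cdot)$. Write $D_{\mathbf r}$ for the derivative in $\gamma_{r_1},\dots,\gamma_{r_j}$, with repetitions allowed.

**Lemma A.2.** *Let the $\gamma_r$ be positive measures with masses in $[\Lambda^{-1},\Lambda]$. For each $j\ge0$,*

$$D_{\mathbf r}F_{p,k}(\gamma)[\xi_1,\dots,\xi_j]=\int\Phi(\mathbf w)\prod_i\xi_i(dw_i),\qquad\text{where }|\Phi|\le C_j\rho^k.$$

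*Proof.* We first show that $|F_{p,k}|\le4\rho^k$ for all non-zero positive measures. This is clear for $k=0$. For $k\ge1$, $M_{p,k-1}$ is obtained from $M_{p,k}$ by replacing $\gamma_{p\pm k}$, where present, by $\nu$.

Under the normalized path measure, read the path inwards from one of these ends. It is a Markov chain whose kernels do not involve the measure at that end. Each kernel is a fixed measure reweighted by a value of $h$ and normalized, so its Dobrushin coefficient is at most $\rho$. Each replacement therefore changes $M_{p,k}$ by at most $2\rho^k$.

Next, for $t\in[0,1]^j$, let $\gamma^t$ be obtained by adding $t_i\delta_{w_i}$ to $\gamma_{r_i}$ for each $i$. As a function of a single $\gamma_r$, $Z_I$ is the integral of a positive function whose supremum is at most $\Lambda^4$ times its infimum. Hence $1\le Z_I(\gamma^t)/Z_I(\gamma)\le C_j$.

It follows that $F_{p,k}(\gamma^t)=P(t)/Q(t)$, where $P$ and $Q$ are polynomials of degree at most $2j$ with $1\le Q\le C_j$ and $|P|\le C_j\rho^k$ on the cube. By equivalence of norms on such polynomials, their coefficients obey the same upper bounds up to a constant. Therefore $\Phi(\mathbf w)=\partial_{t_1}\cdots\partial_{t_j}(P/Q)(0)$ is at most $C_j\rho^k$ in modulus. The integral representation follows from the quotient rule, because $U$ and $Z$ are multilinear with bounded kernels. ∎

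*Proof of Proposition 3.1.* Put $\hat G_r=\hat g(Y_r|\cdot)$. Lemma A.2 gives

$$|F_{p,k}(\hat G)-F_{p,k}(G)|\le C\rho^k\sum_{r\in I_{p,k}}\|\hat G_r-G_r\|_{L^1(\nu)}.$$

Each $Y_r$ has density at most $\Lambda$. Apply Lemma A.1 for each $k$ and sum the standard deviations over $k$. This bounds the first term of (3) by $Cn^{-1}\iint(\hat g-g)^2\le C/n$. For the second term, use also $\mathrm{Var}(\varphi-S_g)\le\mathrm{Var}(\varphi)\le C/n$. ∎

## Appendix B: Proof of Proposition 3.2

**A pilot estimate.** Adjoin a state $\partial$, and put $W_0=\partial$, $h(\cdot|\partial)=\mu$ and $\bar\nu=\nu+\delta_\partial$. For a signed measure $\xi$, define the seminorm

$$\|\xi\|_*^2=\sum_{\chi\in\{1,\vartheta\}}\iint\Big(\int h(w|x)\chi(w)h(z|w)\,\xi(dw)\Big)^2\bar\nu(dx)\nu(dz).$$

Fix an integer $q\ge\max\{4,2d/s\}$, and let $\mathsf d(g_1,g_2)^q=\int\|g_1(y|\cdot)-g_2(y|\cdot)\|_*^q\,dy$. Take $\epsilon\asymp N^{-1/(2d)}$.

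Rosenthal's inequality states that a centred Poisson sum of $f$, with intensity $m$, has $q$th absolute moment at most $C_q\{(\int f^2dm)^{q/2}+\int|f|^qdm\}$. Together with (4) and Jensen's inequality, it gives

$$\mathbb E\,\mathsf d(\tilde g^0_\epsilon,g)^q\le C\{(N\epsilon^d)^{-q/2}+\epsilon^{sq}\}\le C/N.$$

The class $\mathcal G$ is $\mathsf d$-separable, being a subset of $L^q(dy\otimes\nu)$. Fix a dense sequence in it. Let $\hat g$ be the first member whose distance to $\tilde g_\epsilon^0$ is within $1/N$ of the infimum. The triangle inequality gives

$$\hat g\in\mathcal G,\qquad\mathbb E\,\mathsf d(\hat g,g)^q\le C/N.\tag{7}$$

**The remainder.** Set $J=3q-1$. Write $\hat G_r=\hat g(y_r|\cdot)$, $\Gamma_r=G_r-\hat G_r$ and $e=\max_{r\in I_{p,k}}\|\Gamma_r\|_*$, so that $e\le C$. Expand $t\mapsto F_{p,k}(\hat G+t\Gamma)$ to order $J$ at $t=0$, and let $\mathcal E_{p,k}$ be the remainder at $t=1$. Lemma A.2 gives

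$$|\mathcal E_{p,k}|\le C(k+1)^{J+1}\rho^k.\tag{8}$$

We need a second bound. Let $I$ be $I_{p,k}$ or $I_{p,k-1}$. Let $\hat{\mathbb E}$ denote expectation for the chain $W_{0:n+1}$ tilted by $\prod_{r\in I}\hat G_r(W_r)$. Then

$$\frac{Z_I(\hat G+t\Gamma)}{Z_I(\hat G)}=\hat{\mathbb E}\prod_{r\in I}\Big(1+t\frac{\Gamma_r}{\hat G_r}(W_r)\Big).$$

The ratio $U_{p,I}(\hat G+t\Gamma)/Z_I(\hat G)$ has the same form, with the extra factor $\vartheta(W_p)$.

In either ratio, the coefficient of $t^j$ is a sum over at most $(2k+1)^j$ subsets $E\subset I$ of size $j$. In each $E$ choose a subset $E'$ of at least $j/3$ sites at mutual distance at least $3$. Condition on all coordinates outside $E'$. The coordinates in $E'$ are then independent, and each contributes at most

$$C\Big|\int h(w|W_{r-1})\chi(w)h(W_{r+1}|w)\Gamma_r(w)\nu(dw)\Big|$$

for the appropriate $\chi\in\{1,\vartheta\}$. The remaining factors are bounded by $C^j$.

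The $2|E'|$ neighbouring sites are distinct. Their joint density with respect to the product of the measures $\bar\nu$ is at most $C^j$, because every single-site conditional density is bounded. Each subset therefore contributes at most $C^je^{j/3}$. Thus the coefficient of $t^j$ is at most $x^j$ in modulus, where $x=C(k+1)e^{1/3}$.

On the complex disc $|t|\le1/(4x)$, the first ratio lies within $1/3$ of $1$ and the second has modulus at most $4/3$. Hence $F_{p,k}(\hat G+t\Gamma)$ is analytic there and bounded by $4$. If $x\le1/8$, Cauchy's estimates give $|\mathcal E_{p,k}|\le Cx^{J+1}$. If $x>1/8$, the same bound follows from (8).

Multiplying this bound by (8) gives $\mathcal E_{p,k}^2\le a_ke^q$. Each $Y_r$ has density at most $\Lambda$, so (7) yields $\mathbb E\,\mathcal E_{p,k}^2\le a_k/N$. Minkowski's inequality proves property 1 for $\mathcal E=n^{-1}\sum_{p,k}\mathcal E_{p,k}$.

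**The coefficients.** Substitute $\Gamma=G-\hat G$ in the Taylor polynomial and multiply out. This gives (6). Each $\Psi_{p,k,\mathbf r}$ is a combination, with bounded coefficients, of at most $C(k+1)^J$ expressions of the form

$$D_{\mathbf r,\mathbf r'}F_{p,k}(\hat G)[\delta_{w_1},\dots,\delta_{w_j},\hat G_{r'_1},\dots,\hat G_{r'_{j'}}],\qquad j+j'\le J.$$

By Lemma A.2, the derivatives in $\hat G$ of such an expression, up to any fixed order, are bounded by $C\rho^k$ on a convex set containing all values of $\hat G$. Since $\hat g\in\mathcal G$, the map $y_r\mapsto\hat G_r$ has bounded $C^s$ norm as a map into the measures with the total variation norm. Applying the chain rule one variable at a time proves property 2. ∎

## Appendix C: Proof of the Upper Bounds

Condition on pool $0$. The remainder $\mathcal E$ contributes at most $C/N$ to the mean square error.

Group the terms of (6) by $k$, $j$ and the offsets $(r_i-p)_{i\le j}$. There are at most $C(k+1)^J$ groups for each $k$. By Minkowski's inequality it suffices to bound the error of each group by $a_k$ times the claimed rate. Fix a group and denote its $p$th term by $T_p$, with $T_p=0$ if a site falls outside $\{1,\dots,n\}$.

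### C.1 Preliminary Bounds

Let $\mathsf R$ be the set of distinct sites among $r_1,\dots,r_j$. Introduce a *slot* for each $i\le j$ and for each $r\in\mathsf R$. Given an operator on functions on $\mathsf V$ in each slot, define

$$T_p[\mathbf P]=\int\Psi(Y;\mathbf w)\prod_{r\in\mathsf R}\Big\{P_r\prod_{i:r_i=r}P_ig(\cdot|w_i)\Big\}(Y_r)\,\nu^{\otimes j}(d\mathbf w).$$

This is linear in the tensor product $\mathbf P$ of the operators. It equals $T_p$ when every operator is the identity $\mathrm{Id}$.

**Lemma C.1.** *Let $Y\sim P_{g'}$ with $g'\in\mathcal G$.*

*(a) Assign size $1$ to $\mathrm{Id}$ and $\Pi_\epsilon$, and size $\epsilon^s$ to $\mathrm{Id}-\Pi_\epsilon$ and $\Pi_\epsilon-\Pi_{2\epsilon}$. If all slots carry such operators, then $|\mathbb ET_p[\mathbf P]|$ is at most $a_k$ times the product of their sizes.*

*(b) Suppose that one slot carries $\mathrm{Id}-\Pi_\epsilon$, and that each other slot carries $\mathrm{Id}$, $\mathrm{Id}-\Pi_\epsilon$, or some $\Pi_{\epsilon'}$ with $\epsilon'\ge\epsilon$. Then $|\mathbb ET_p[\mathbf P]|\le a_k\epsilon^{2s}$.*

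*Proof.* Condition on $W$ and $(Y_r)_{r\notin\mathsf R}$, and fix $\mathbf w$. The function $u(y_{\mathsf R})=\Psi(y;\mathbf w)\prod_{r\in\mathsf R}g'(y_r|W_r)$ has mixed norm at most $a_k$. The operators are self-adjoint, so the integral to be bounded is

$$\int\Big(\bigotimes_{r\in\mathsf R}P_r\Big)u(y_{\mathsf R})\prod_{i=1}^jP_ig(y_{r_i}|w_i)\,dy_{\mathsf R}.$$

Part (a) follows by applying (4) in each slot.

For (b), let $y_r$ be the variable on which the distinguished slot acts. The factor containing that slot is $\mathcal O(\epsilon^s)$. In the variable $y_r$, it is orthogonal to polynomials of degree at most $s_0$ on each $\epsilon$-cell. By (4), the product of the other factors has bounded $C^s$ norm in $y_r$ on each $\epsilon$-cell. That product is therefore within $\mathcal O(\epsilon^s)$ of such a polynomial. The factor $a_k$ comes from $u$. ∎

**Lemma C.2.** *Let $Y\sim P_{g'}$ with $g'\in\mathcal G$. Suppose that, given $Y$, $\widehat T_p$ depends only on the pool points in the $\epsilon$-cells containing $(Y_r)_{r\in\mathsf R}$, and has variance at most $v$. Then*

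$$\mathbb E\,\mathrm{Var}\Big(\frac1n\sum_p\widehat T_p\,\Big|\,Y\Big)\le Cv\Big(\frac1n+\epsilon^d\Big).$$

*Proof.* Given $Y$, terms that use disjoint sets of cells are independent, because the pools are Poisson. For each $p$, at most $J^2$ indices $p'$ have a site in common with $p$. For any other $p'$, the two terms share a cell with probability at most $J^2\Lambda\epsilon^d$. ∎

Let $\widehat T_p$ be the term of $A_\epsilon(Y)$ corresponding to $T_p$. Its mean $T_p^\epsilon$ given $Y$ has $\Pi_\epsilon$ in the slots $i$ and $\mathrm{Id}$ in the slots $r$. If $N\epsilon^d\ge c$, then

$$|T_p^\epsilon-T_p|\le a_k\epsilon^s,\qquad\mathrm{Var}(\widehat T_p\mid Y)\le\frac{a_k}{N\epsilon^d}.\tag{9}$$

The first bound follows from (4). For the second, split each $\tilde g^i_\epsilon$ into its mean and a centred part, multiply out, and apply (5) one pool at a time.

### C.2 Theorem 2.1

If $N<2n$, the prior mean has mean square error at most $C/n\le 2C/N$.

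Otherwise take $\epsilon\asymp N^{-1/(2s+d)}$, and use (2) with $A=A_\epsilon$ and $B=\lfloor N/(2n)\rfloor$. The expected cost is at most $N$. Apply Lemma A.1 to $\widehat T_p-T_p$ conditionally on the pools, and then use (9). This gives

$$\mathbb E\,\mathrm{Var}\big(A_\epsilon(Y)-S_g(Y)\mid\text{pools}\big)\le\frac Cn\Big(\epsilon^{2s}+\frac1{N\epsilon^d}\Big)+\frac CN\le\frac CnN^{-\frac{2s}{2s+d}}+\frac CN.$$

The right side is at most $C/n$, as is $\mathrm{Var}(\varphi-S_g)$. The second term of (3) therefore has expectation at most $C/(nB)\le C/N$. ∎

### C.3 Theorem 2.2 when $n\le N^{4s/d}$

Use $A_\epsilon(Y)$ with $\epsilon\asymp\min\{N^{-1/(2s+d)},(nN)^{-1/(4s+d)}\}$. The condition on $n$ ensures that $N\epsilon^d\ge c$.

Bound the simulation variance by Lemma C.2 and (9), the variance over the data by Lemma A.1 and (9), and the bias by Lemma C.1(b). The result is

$$\mathbb E\Big[\Big(\frac1n\sum_p(\widehat T_p-T_p)\Big)^2\Big]\le a_k\Big(\frac1N+\frac1{nN\epsilon^d}+\frac{\epsilon^{2s}}n+\epsilon^{4s}\Big).$$

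For our choice of $\epsilon$ this is the claimed rate. ∎

### C.4 Theorem 2.2 when $N^{4s/d}<n\le N$

Let $\epsilon_l=2^{-l}\epsilon_0$, where $\epsilon_0\asymp N^{-1/d}$. Choose $L\ge0$ with $\epsilon_L\asymp(nN)^{-1/(4s+d)}$. Since $n\le N$, we have $\epsilon_0^2\le C\epsilon_L$, that is, $\epsilon_0\le C2^{-L}$. Write $\Pi_l=\Pi_{\epsilon_l}$ and $\Delta_l=\Pi_l-\Pi_{l-1}$.

**The estimator.** For a set $H$ of slots, let $\mathbf I_H$ carry $\mathrm{Id}-\Pi_0$ on $H$ and $\Pi_0$ elsewhere. Then $T_p=\sum_HT_p[\mathbf I_H]$. Define $\mathbf Q_H$ by keeping $\Pi_0$ outside $H$ and placing on $H$ the operator

$$\begin{cases}(\Pi_L-\Pi_0)^{\otimes|H|},&|H|\le2,\\[2pt] \sum_{l_1,l_2,l_3\ge1,\ l_1+l_2+l_3\le5L/4}\Delta_{l_1}\otimes\Delta_{l_2}\otimes\Delta_{l_3},&|H|=3,\\[2pt] 0,&|H|\ge4.\end{cases}$$

The sum $\mathbf Q=\sum_H\mathbf Q_H$ is a linear combination of tensors with a projection $\Pi_{l_\iota}$ in each slot $\iota$. For such a tensor, a conditionally unbiased estimate of $T_p[\cdot]$ given $Y$ is

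$$\iint\Psi(Y;\mathbf w)\prod_{i=1}^j\tilde g^i_{\epsilon_{l_i}}(z_{r_i}|dw_i)\prod_{r\in\mathsf R}K_{\epsilon_{l_r}}(Y_r,z_r)\,dz_r.\tag{10}$$

Let $\widehat T_p$ now denote the resulting estimate of $T_p[\mathbf Q]$.

**Bias.** If $|H|\le2$, then $\mathbf I_H-\mathbf Q_H$ is a signed sum of boundedly many tensors covered by Lemma C.1(b). These contribute at most $a_k\epsilon_L^{2s}$.

If $|H|=3$, write $\mathrm{Id}-\Pi_0=\sum_{l\ge1}\Delta_l$. By Lemma C.1(a), the omitted terms contribute at most

$$a_k\epsilon_0^{3s}\sum_{t>5L/4}t^22^{-ts}\le a_k\epsilon_0^{3s}2^{-Ls}\le a_k\epsilon_L^{2s}.$$

If $|H|\ge4$, Lemma C.1(a) gives $a_k\epsilon_0^{4s}\le a_k\epsilon_L^{2s}$. Thus $|\mathbb E(\widehat T_p-T_p)|\le a_k\epsilon_L^{2s}$.

**Second moment.** Let $\xi^i_l(z)$ be $2^{ld}$ times the number of points of pool $i$ in the $\epsilon_l$-cell of $z$. Since $N\epsilon_0^d\asymp1$, the total variation of $\tilde g^i_{\epsilon_l}(z|\cdot)$ is at most $C\xi_l^i(z)$. Moreover,

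$$\mathbb E[\xi_l^i(z)\xi_l^i(z')]\le C\big(1+2^{ld}\,\mathbf 1\{z,z'\text{ share an }\epsilon_l\text{-cell}\}\big).$$

Fix a site $r$. Take $z,z'$ independent and uniform on the $\epsilon_{l_r}$-cell of $Y_r$, and multiply these bounds over the indices $i$ with $r_i=r$. After expanding the product, a non-empty subset $E$ of these indices contributes at most

$$C\,2^{d\sum_{i\in E}l_i}\,2^{-d(\max_{i\in E}l_i-l_r)_+}.$$

The exponent is $d$ times the sum minus the maximum of $l_r$ and $(l_i)_{i\in E}$. This quantity increases when levels are raised or added.

Different sites use different pools, so their bounds multiply. The conditional second moment of (10) is therefore at most

$$a_k2^{d(\sum_\iota l_\iota-\max_\iota l_\iota)}.$$

For $|H|\le2$ the exponent is at most $dL$. For $|H|=3$ it is at most $\frac23\cdot\frac54\,dL=\frac56\,dL$, and there are $\mathcal O(L^3)$ terms. Hence $\mathbb E[\widehat T_p^2\mid Y]\le a_k2^{dL}$.

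**Conclusion.** Apply Lemma C.2 at scale $\epsilon_0$, noting that $\epsilon_0^d\le C/n$. Apply Lemma A.1 to $T_p[\mathbf Q]-T_p$. Together they bound the variance of $n^{-1}\sum_p(\widehat T_p-T_p)$ by $a_k2^{dL}/n$. Finally,

$$\frac{2^{dL}}n\asymp\frac1{nN\epsilon_L^d}\asymp\epsilon_L^{4s}\asymp(nN)^{-\frac{4s}{4s+d}},$$

which is also the order of the bound on the squared bias. ∎

## Appendix D: Proof of the Lower Bounds

### D.1 A Family of Simulators

Let $\mathsf V_0=[0,1/4]^d$. Fix a smooth function $\omega$ with $|\omega|\le1$, $\int\omega=0$ and $\omega=1$ on $\mathsf V_0$. Let $\lambda>0$ be a small constant. For $f$ with $\int f=0$ and $\|f\|_{C^s}\le\lambda$, put

$$g_f(v|w)=1+\lambda\vartheta(w)\omega(v)+f(v).$$

Then $g_f\in\mathcal G$. It is the equal mixture of the known density $1+2\lambda\vartheta(w)\omega$ and the density $1+2f$. A call at any state, or a coupled call at all states, can thus be answered from one draw of $1+2f$ and independent randomness.

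Let $V_1,V_2,\dots$ be these draws and let $m\ge n$. We say that a prior *forces* the rate $r(n,m)$ if, for constants $c,p_0>0$,

$$\mathbb P\big\{\mathrm{Var}(S_g(Y)\mid W,Y,V_{1:m})\ge c\,r(n,m)\big\}\ge2p_0.$$

Take $m=\lceil N/p_0\rceil$. By Markov's inequality, an algorithm stops within $m$ calls with probability at least $1-p_0$. This event, and the output on it, are determined by $Y$, $V_{1:m}$ and independent randomness. The Bayes risk is therefore at least $cp_0\,r(n,m)$.

For our rates $r(n,m)\asymp r(n,N)$, so it suffices to force each term. The first two priors below have $g'=g$, and hence bound both $R$ and $R^*$.

**Sensitivity of the target.** Summing Lemma A.2 over $p$ and $k$ gives

$$\|D_r\Sigma\|\le C/n,\qquad\sum_{r'}\|D_{r,r'}\Sigma\|\le C/n.\tag{11}$$

For $|x|_\infty\le\lambda$, let $\Theta(x;y)=\Sigma(G)$, where $G_r=1+x_r+\lambda\omega(y_r)\vartheta$. Then $S_{g_f}(y)=\Theta(x;y)$ at $x_r=f(y_r)$.

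Rescaling $G_r$ does not change $\Sigma$, so $D_r\Sigma(G)[G_r]=0$. This yields

$$\frac{\partial\Theta}{\partial x_r}=-\frac\lambda n\,\omega(y_r)\,\tilde\kappa_r,\qquad\tilde\kappa_r=\frac{nD_r\Sigma(G)[\vartheta]}{1+x_r}.\tag{12}$$

At $G\equiv1$, the numerator equals the prior covariance $\kappa_r=n\,\mathrm{Cov}(\varphi(W),\vartheta(W_r))$. By (11), $|\kappa_r|\le C$ and $|\tilde\kappa_r-\kappa_r|\le C\lambda$.

Given the even-numbered states, the odd-numbered states are independent, with densities at least $\Lambda^{-4}$. Consequently

$$\frac1n\sum_r\kappa_r=n\,\mathrm{Var}(\varphi)\ge c_0:=\tfrac12\Lambda^{-4}\mathrm{Var}_\nu(\vartheta).$$

Fix $\lambda$ so that the $\mathcal O(\lambda)$ errors here and below are at most $c_0|\mathsf V_0|/4$.

We also use a simple fact. For two equally likely hypotheses at total variation distance $\delta$, the posterior weights lie in $[1/4,3/4]$ with probability at least $1-2\delta$.

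### D.2 The Term $1/m$

Let $f$ be $0$ or $t\omega$ with equal probability, where $t=c_1m^{-1/2}$. By (12),

$$S_{g_0}(Y)-S_{g_{t\omega}}(Y)=\lambda tX,\qquad X=\frac1n\sum_r\omega(Y_r)^2\{\kappa_r+\mathcal O(\lambda)\}.$$

Each $Y_r$ has density $1+\mathcal O(\lambda)$. Thus $|X|\le C$ and $\mathbb EX\ge c_0|\mathsf V_0|/2$. It follows that $X\ge c_0|\mathsf V_0|/4$ with probability at least some constant $p_1>0$ that does not depend on $c_1$.

The Kullback–Leibler divergence between the two laws of $(W,Y,V_{1:m})$ is at most $C(n+m)t^2\le Cc_1^2$. For small $c_1$, Pinsker's inequality shows that the posterior weights lie in $[1/4,3/4]$ with probability at least $1-p_1/2$. On the intersection of the two events, the posterior variance is at least $ct^2$. This forces $1/m$.

### D.3 The Term $n^{-1}m^{-2s/(2s+d)}$

Fix a smooth function $\psi$ supported in the open unit cube, with $\int\psi=0$ and $\|\psi\|_\infty=1$. For dyadic $\epsilon\le1/4$, let $\psi_b$ be its rescaled copy on the $\epsilon$-cell $b\subset\mathsf V_0$. For independent uniform signs $\sigma_b$, put

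$$f_\sigma=\epsilon^s\sum_b\sigma_b\psi_b,\qquad\text{so that }\|f_\sigma\|_{C^s}\le C.$$

Take $\epsilon\asymp m^{-1/(2s+d)}$ and $f=c_1f_\sigma$. We must force $\epsilon^{2s}/n$. If $n\epsilon^d\ge1/(2\Lambda)$, this is at most $C/m$ and Section D.2 applies. Assume otherwise.

Given $(W,Y,V_{1:m})$, the likelihood factorizes over cells, so the signs are independent. At least $cn$ indices satisfy $\kappa_r\ge c_0/2$. Call such an index *good* if there is a cell $b$ for which:

1. $|\psi_b(Y_r)|\ge1/2$;
2. no other observation lies in $b$;
3. the posterior probability of $\sigma_b=1$ lies in $[1/4,3/4]$.

The first event has probability at least $c$. Given it, the second has probability at least $1-n\Lambda\epsilon^d\ge1/2$.

Given these two events and $(\sigma,W,Y)$, the posterior log odds of $\sigma_b$ consist of a term $\mathcal O(c_1)$ from $Y_r$ and $m$ independent terms from $V_{1:m}$. Because $\int\psi_b=0$, each of the latter has mean and second moment $\mathcal O(c_1^2\epsilon^{2s+d})=\mathcal O(c_1^2/m)$. For small $c_1$, Chebyshev's inequality gives the third event conditional probability at least $1/2$.

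The number of good indices is at most $n$ and has mean at least $cn$. It therefore exceeds $cn/2$ with probability at least $c/2$.

For a good index, flipping $\sigma_b$ changes only $x_r$, and changes it by at least $c_1\epsilon^s$. By (12), the target moves by at least $c\epsilon^s/n$, in a direction that does not depend on the other signs. Under the product posterior, Bessel's inequality gives

$$\mathrm{Var}(S_g(Y))\ge\sum_b\mathrm{Var}\big(\mathbb E[S_g(Y)\mid\sigma_b]\big)\ge cn\cdot\frac{\epsilon^{2s}}{n^2}.$$

This forces the required rate and completes the proof of Theorem 2.1. ∎

### D.4 The Term $(nm)^{-4s/(4s+d)}$

Take $\epsilon\asymp(nm)^{-1/(4s+d)}$, so that we must force $\epsilon^{4s}\asymp(nm\epsilon^d)^{-1}$. Let $C_1$ be a large constant. If $n\epsilon^{2s}\le C_1$, then $m\epsilon^{2s+d}\ge c$. In that case $\epsilon^{4s}\le Cn^{-1}m^{-2s/(2s+d)}$ and Section D.3 applies. Assume that $n\epsilon^{2s}>C_1$.

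Let $\tau$ be a further independent uniform sign, and set

$$g=g_{c_1f_\sigma},\qquad g'(v|w)=1+\tau c_2f_\sigma(v).$$

We first choose $c_2$ so that $g'\in\mathcal G$, then $c_1$ small, and then $C_1$ large. Since $g'$ does not depend on $w$, the path $W$ carries no information.

**The target determines $\tau$ with high probability.** By (11), (12) and Taylor's theorem,

$$S_g(Y)-S_{g_0}(Y)=-\frac{\lambda c_1}n\sum_r\tilde\kappa_rf_\sigma(Y_r)+\mathcal O(c_1^2\epsilon^{2s}).$$

Here $\tilde\kappa_r$ is evaluated at $x=0$, and depends on $Y$ only through $(\omega(Y_{r'}))_{r'\le n}$.

Let $E=\{r:Y_r\in\mathsf V_0\}$. Each index belongs to $E$ independently with probability $|\mathsf V_0|$. Since $n>C_1$, Chebyshev's inequality gives $n^{-1}\sum_{r\in E}\tilde\kappa_r\ge c_0|\mathsf V_0|/2$ with probability at least $0.995$.

Condition on $\sigma$, $\tau$, $E$ and $(Y_r)_{r\notin E}$. This fixes all the $\tilde\kappa_r$, because $\omega=1$ on $\mathsf V_0$. The variables $f_\sigma(Y_r)$, $r\in E$, are then independent with mean $\tau c_2\epsilon^{2s}\int\psi^2$. The conditional variance of $n^{-1}\sum_r\tilde\kappa_rf_\sigma(Y_r)$ is at most $C\epsilon^{2s}/n\le C\epsilon^{4s}/C_1$. With the constants chosen in the stated order,

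$$\mathbb P\big\{-\tau\,(S_g(Y)-S_{g_0}(Y))\ge c\epsilon^{2s}\big\}\ge0.99.\tag{13}$$

**The observations do not determine $\tau$.** The allocation of $(Y,V_{1:m})$ to cells has the same law for all $\sigma$ and $\tau$. Given the allocation and $\tau$, different cells are independent.

Suppose that cell $b$ contains $n_b$ observations and $m_b$ draws. Let $P_\pm=\prod(1\pm c_2\epsilon^s\psi_b)$, taken over those observations, and $Q_\pm=\prod(1\pm2c_1\epsilon^s\psi_b)$, taken over those draws. Relative to the uniform law, the densities of the cell under $\tau=\pm1$ are

$$p_+=\tfrac12(P_+Q_++P_-Q_-),\qquad p_-=\tfrac12(P_-Q_++P_+Q_-).$$

Their difference and sum factorize:

$$p_+-p_-=\tfrac12(P_+-P_-)(Q_+-Q_-),\qquad p_++p_-=\tfrac12(P_++P_-)(Q_++Q_-).$$

The squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ lies between $\frac12\int(p-q)^2/(p+q)$ and $\int(p-q)^2/(p+q)$, and it is subadditive over products. Therefore

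$$H^2(p_+,p_-)\le2H^2(P_+,P_-)H^2(Q_+,Q_-)\le Cc_1^2c_2^2\,n_bm_b\,\epsilon^{4s}.$$

Since $\mathbb E\sum_bn_bm_b\le nm\epsilon^d$, the squared Hellinger distance between the two full laws is at most $Cc_1^2c_2^2$. For small $c_1$, the posterior weights of $\tau$ thus lie in $[1/4,3/4]$ with probability at least $0.9$.

By Markov's inequality, the event in (13) has posterior probability at least $7/8$ with probability at least $0.92$. When both statements hold, the posterior gives mass at least $1/8$ to each of

$$\{S_g(Y)\ge S_{g_0}(Y)+c\epsilon^{2s}\}\qquad\text{and}\qquad\{S_g(Y)\le S_{g_0}(Y)-c\epsilon^{2s}\}.$$

As $S_{g_0}(Y)$ is a known function of the data, the posterior variance is then at least $c^2\epsilon^{4s}/8$. This forces the third term and completes the proof of Theorem 2.2. ∎
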